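# Density and Rigidity of Globally Convergent Feedback Loops for Multivariable Fliess Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Chen–Fliess series is called entire if its radius of convergence is infinite. Feedback is known to destroy this property in general. The main result of this paper is that the loops which preserve it are nevertheless dense in the input-output sense. Consider a causal plant and controller, with any numbers of inputs and outputs, that map bounded, weakly convergent inputs to locally uniformly convergent outputs. Both can be approximated by entire Fliess operators whose feedback product is again entire. The approximation holds on the infinite time horizon, for all inputs in a prescribed amplitude envelope, and within a prescribed time-varying tolerance. Three rigidity theorems mark the limits of this result. A scalar entire series of finite Volterra degree has an entire composition inverse only if it is affine. An entire plant has an entire closed loop under every entire, linear, time-varying controller only if it is affine. Finally, the entire series with entire inverse are nowhere dense in the Fréchet topology of entire series. No state space realization is assumed.

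## 1. Introduction

Gray, Duffaut Espinosa and Ebrahimi-Fard [7] expressed the generating series $c@d$ of a multivariable feedback loop through the inverse in the output feedback group. They computed this inverse with the antipode of a Faà di Bruno type Hopf algebra. The resulting series describes the closed loop only where it converges. Since a feedback system is meant to run indefinitely, one would like its radius of convergence to be infinite. Such series are called *entire* here.

Sums, products and cascades of entire series are entire, but for feedback the known results are negative. Counterexamples appear in [8] and, for static feedback, in [17]. The worst-case radius computed in [16] and [7, Theorem 7] is finite even when the open-loop coefficients grow only exponentially. These results leave open which loops remain globally convergent, and whether such loops can model anything beyond special cases such as linear or triangular systems.

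This paper makes two contributions.

1. **Density.** Every causal, weakly continuous plant and controller can be approximated on $[0,\infty)$, for inputs in any prescribed amplitude envelope, by entire series $c$ and $d$ such that $c@d$ is entire (Theorem 6). A component which is entire and linear can be left unchanged (Theorem 2). In group terms, the elements of the output feedback group that are entire together with their inverses approximate every weakly continuous loop gain, even with a single input (Theorem 3).

2. **Rigidity.** For a single input, no nonaffine series of finite Volterra degree belongs to this subgroup (Theorem 4). The subgroup is nowhere dense in the Fréchet topology of entire series (Theorem 5). Every nonaffine entire plant acquires a finite radius of convergence under some entire linear controller (Theorem 7).

The classical approximation theorems of Fliess [5] and Sussmann [15] concern a finite horizon, and that of Boyd and Chua [3] requires fading memory. None of them controls the convergence of the inverse. Theorem 4 shows that polynomial approximants cannot do so in the scalar case. The closest analogues of the density theorem are in several complex variables: the Andersén–Lempert theorem [1] and its Carleman version by Kutzschebauch and Wold [12]. These rest on shears, which require at least two coordinates.

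Here shears are replaced by loops modeled on Kahan's discretization of quadratic vector fields, which is linearly implicit in both directions [4]. Higher degrees are generated by a register identity of the type used by Ben-Or and Cleve [2]. Theorem 4 is related to Rellich's theorem on entire solutions of first-order equations [13]. The rigidity proofs borrow Borel's growth argument [10], Zalcman's rescaling [19] and Painlevé's small parameter method [11].

Section 2 collects the preliminaries. Section 3 treats the output feedback group. Section 4 applies the results to the feedback product and settles the convergence of the steering example in [7]. Section 5 concludes.

## 2. Preliminaries

### 2.1. Entire Fliess Operators and Their Interconnections

Let $X=\{x_0,\ldots,x_m\}$ and $c\in\mathbb R^\ell\langle\langle X\rangle\rangle$. The Fliess operator of $c$ is
$$F_c[u]=\sum_{\eta\in X^*}(c,\eta)E_\eta[u],\qquad E_\emptyset=1,\qquad E_{x_i\eta}[u](t)=\int_0^t u_i\,E_\eta[u]\,ds,$$
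where $u_0=1$. The operator determines the series [5].

The series $c$ and the operator $F_c$ are *entire* if for **every** $M>0$ there is a $K$ such that
$$|(c,\eta)|\le KM^{|\eta|}|\eta|!,\qquad \eta\in X^*.$$
This is the space $S_\infty$ of [17, 18], which characterizes the globally convergent Fliess operators. It strictly contains the class $|(c,\eta)|\le KM^{|\eta|}$ called globally convergent in [7].

The *degree* of a word is the number of its letters other than $x_0$. A series has *finite Volterra degree* if the degrees in its support are bounded. It is *affine* if they are at most one, and *linear* if they all equal one. The entire linear operators are exactly those of the form
$$Pu(t)=\int_0^tK(t,s)u(s)\,ds$$
with $K$ a real entire matrix function. Integration from zero is denoted by $J$.

The composition product and the modified composition product satisfy
$$F_{c\circ d}=F_c\circ F_d,\qquad F_{c\tilde\circ d}=F_c\circ(I+F_d).\tag{1}$$
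The series $\delta+c$, which represent $I+F_c$, form the *output feedback group* under $(\delta+c)\circ(\delta+d)=\delta+d+c\,\tilde\circ\, d$. Its inverse $\delta+c^{-1}$ and the feedback product satisfy
$$c^{-1}=(-c)\,\tilde\circ\, c^{-1},\qquad c@d=c\,\tilde\circ\,(-d\circ c)^{-1};\tag{2}$$
see [7, 9]. The output $y=F_{c@d}[v]$ solves $y=F_c[v+F_d[y]]$. Each coefficient of these products, and of the inverse, is a polynomial in finitely many coefficients of the arguments.

Complex time will be needed. A *path* is an absolutely continuous curve $\gamma=(t,w_1,\ldots,w_m)$ in $\mathbb C^{m+1}$ starting at the origin. Its length $|\gamma|$ is the sum of the lengths of its components. Define $E_\eta$ along $\gamma$ using $dt$ and $dw_i$ in place of $u_0\,ds$ and $u_i\,ds$. Write $c(\gamma)$ for the terminal value of the series, and set
$$\|c\|_r=\|F_c\|_r=\sup_{|\gamma|\le r}|c(\gamma)|.$$
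A signal $z$ along $\gamma$ is applied to a subsequent system as the path $(t,\int z\,dt)$. Thus $I+F_c$ acts on paths by
$$\Gamma_c\gamma=\Big(t,\;w+\int c\,dt\Big).$$
This action never changes the time component.

**Lemma 1.**

1. *If $c$ is entire, then $c(\gamma)$ is holomorphic in $\gamma$, and it is bounded and Lipschitz on each ball $|\gamma|\le r$. Moreover,*
$$|(c,\eta)|\le\|c\|_r\,(3/r)^{|\eta|}|\eta|!.\tag{3}$$
*Hence the norms $\|\cdot\|_r$ make the entire series a Fréchet space, in which the polynomials are dense.*
2. *Entire operators are closed under sums, products, the compositions (1), and multiplication of the input by a polynomial matrix in $t$. The identities (1) hold along paths.*
3. *If $A$ and $B$ are entire and $P$ is entire and linear, then the solution $z$ of $z=A[u]+B[u]\,Pz$ is an entire operator of $u$.*

*Proof.* (1) The sum of $|E_\eta|$ over all words of length $n$ is at most $|\gamma|^n/n!$. So the series converges uniformly on balls, and Cauchy's estimate gives the Lipschitz bound.

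Given $\eta$ of length $n$, take the polygon whose edges have increments $\zeta_1,\ldots,\zeta_n$ in the coordinate directions given by the letters of $\eta$, read from right to left. The coefficient of $\zeta_1\cdots\zeta_n$ in $c(\gamma)$ is $(c,\eta)$. Cauchy's estimate with $|\zeta_i|=r/n$, together with $n^n\le3^nn!$, gives (3).

(2) Each construction yields a holomorphic function $A(\gamma)$ that is bounded on balls. The coefficient of $\lambda^n$ in $A(\lambda\gamma)$ is obtained from iterated integrals by finitely many products and integrations. By the shuffle identity, it is a linear combination of the $E_\eta$ with $|\eta|=n$, whose coefficients are those of the corresponding formal product. The proof of (3) uses only these facts, so the formal product is entire.

(3) Along a path of length at most $r$ one has $|B\,Pz|\le C\int|z|\,|dt|$. So the Neumann series for $z$ converges in every norm $\|\cdot\|_r$. Its terms are entire by item 2. ∎

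### 2.2. Approximation on the Infinite Horizon

Signals on $[0,\infty)$ are real, measurable and locally bounded, and are identified when equal almost everywhere. A *weight* is a positive continuous function on $[0,\infty)$. For a weight $R$, let $B(R)$ be the set of signals with $|u(t)|\le R(t)$. For a weight $\epsilon$, the statement "$|N-N'|\le\epsilon$ on $B(R)$" means
$$|N[u](t)-N'[u](t)|\le\epsilon(t)\quad\text{for all } t\ge0 \text{ and } u\in B(R).$$
The envelope $R$ may grow, and the tolerance $\epsilon$ may decay, at any rate.

**Definition 1.** A causal map $N$ from signals to continuous signals is *admissible* if the following holds for every $T>0$. Whenever the signals $u_n$ are uniformly bounded on $[0,T]$ and converge weakly to $u$ in $L_2[0,T]$, the outputs $N[u_n]$ converge to $N[u]$ uniformly on $[0,T]$.

Entire Fliess operators are admissible, by induction on word length and uniform convergence. So are forward complete control-affine systems with $C^1$ vector fields and a continuous output function of the state [14, Section 2.8]. Direct feedthrough is excluded, but no analyticity, stability or fading memory is required.

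The restriction of $B(R)$ to $[0,T]$ is weakly compact and metrizable. Its image under an admissible map is therefore compact in $C[0,T]$. In particular, an admissible map takes every $B(R)$ into some $B(R')$.

The following is a special case of Nersesyan's extension of Carleman's theorem, applied to the union of a disc and a ray.

**Theorem 1** [6, Chapter IV]. *Let $a:[0,\infty)\to\mathbb R^n$ be continuous with support in $[\tau,\infty)$. Let $\epsilon$ be a weight and $\theta>0$. There is an entire function $\tilde a$, real on $\mathbb R$, such that $|\tilde a-a|\le\epsilon$ on $[0,\infty)$ and, if $\tau>0$, $|\tilde a|\le\theta$ on the disc $|t|\le\tau$.*

## 3. The Entire Output Feedback Group

By Lemma 1, the set
$$\mathcal G_m=\{\delta+c:\ c\in\mathbb R^m\langle\langle X\rangle\rangle,\ c\text{ and }c^{-1}\text{ are entire}\}$$
is a subgroup of the output feedback group. Its elements will be identified with their operators. By Lemma 1(3), it contains $\delta+c$ whenever $c$ is entire and affine. It also has nonlinear elements, even for $m=1$.

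**Example 1.** The series $c=\sum_{n\ge0}(x_1x_0)^nx_1^2$ has coefficients in $\{0,1\}$. It is realized by
$$\dot z_1=u+z_2,\qquad \dot z_2=uz_1,\qquad y=z_2,\qquad z(0)=0.$$
In terms of $v=u+y$, these equations become $\dot z_1=v$ and $\dot z_2=(v-z_2)z_1$. The product $z=z_1z_2$ satisfies $z=\tfrac12z_1^3-z_1Jz$, and $z_2=\tfrac12z_1^2-Jz$. By Lemma 1, $\delta+c\in\mathcal G_1$.

The loop in this example can be solved in either direction by linear equations. That mechanism is sufficient for density.

### 3.1. Density

**Theorem 2.** *Let $p$ be an entire linear series with $m$ inputs and $\ell$ outputs. Let $N$ be admissible with $\ell$ inputs and $m$ outputs, and let $R,\epsilon$ be weights. There is an entire series $g$ such that*
$$|F_g-N|\le\epsilon\ \text{ on }B(R),\qquad \delta+p\circ g\in\mathcal G_\ell,\qquad \delta+g\circ p\in\mathcal G_m.$$
*The same statement holds with $\delta-p\circ g$ and $\delta-g\circ p$. In that case $p@g$ and $g@p$ are entire.*

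The second version follows from the first, applied to $-N$, together with (2). The case $p=0$ follows from the case of any nonzero $p$. So fix $P=F_p\ne0$. The proof requires four lemmas.

For causal systems $G,H$ with $\ell$ inputs and $m$ outputs, put
$$T_G=I+PG,\qquad G\star H=H+GT_H.$$
The product $\star$ is associative with unit $0$, and
$$T_GT_H=T_{G\star H},\qquad (I+GP)(I+HP)=I+(G\star H)P.\tag{4}$$
In a $\star$-product the factors act from right to left. Each factor reads the current signal $y$, produces an output $z$, and replaces $y$ by $y+Pz$. The value of the product is the sum of these outputs.

**Definition 2.** Let $a$ be a continuous $\mathbb R^m$-valued function, let $b_1,b_2$ be continuous $\mathbb R^\ell$-valued functions, and let $\alpha_1,\alpha_2\in\mathbb R$. The *elementary system* with these data is $G[y]=z$, where $z$ solves the linear Volterra equation
$$z(t)=a(t)\Big(\alpha_1+\int_0^tb_1\cdot y\Big)\Big(\alpha_2+\int_0^tb_2\cdot(y+Pz)\Big).\tag{5}$$

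**Lemma 2.** *An elementary system $G$ has a two-sided $\star$-inverse $\bar G$. It is the elementary system obtained by replacing $a$ with $-a$ and exchanging $(\alpha_1,b_1)$ with $(\alpha_2,b_2)$. If the data are entire, then $G$ and $\bar G$ are entire.*

*For entire data, suppose that $|a|\le\theta\le1$ on a disc. On every path of length at most $r$ whose time component stays in that disc, $G$ and $\bar G$ are bounded by $C\theta$. The constant $C$ depends only on $r$, $P$, $b_i$ and $\alpha_i$.*

*Proof.* Put $y'=y+Pz$, so that $y=y'+P(-z)$. Then (5) says that $-z$ solves the equation defining $\bar G[y']$. Hence $\bar G\star G=0$, and $G\star\bar G=0$ by symmetry. Entireness follows from Lemma 1(3). Along the stated paths, $|z|\le C'\theta\,(1+\int|z|\,|dt|)$, and Gronwall's inequality gives the bound. ∎

A *register* is a functional $\lambda(y)=\int_0^\infty b\cdot y$, where $b$ is continuous with compact support. It lies *before* $\tau$ if $\operatorname{supp}b\subset[0,\tau)$. A *delayed monomial* with *start time* $\tau$ is a system
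$$S[y](t)=a(t)\lambda_1(y)\cdots\lambda_n(y),\qquad n\ge0,$$
where $a$ is continuous with compact support in $[\tau,\infty)$ and all the registers lie before $\tau$. If $n\le2$, then $S$ is elementary, because $Pz$ vanishes before $\tau$.

**Lemma 3.** *For every admissible $N$ and all weights $R,\epsilon$, there are delayed monomials $S_i$, with start times $t_1\le t_2\le\cdots\to\infty$, such that $|N-\sum_iS_i|\le\epsilon$ on $B(R)$.*

*Proof.* The outputs $N[y]$, $y\in B(R)$, are equicontinuous on compact intervals. Choose a grid $0=s_{-1}=s_0<s_1<\cdots\to\infty$ such that, on each $[s_{k-1},s_{k+1}]$, they oscillate by at most half the minimum of $\epsilon$ on that interval. Let $\chi_k$ be the piecewise linear partition of unity on this grid. Then $N[y]$ is within $\epsilon/2$ of
$$\sum_{k\ge0}\chi_k(t)\,N[y](s_{k-1}).$$
By causality, $N[y](s_{k-1})$ is a continuous function on the weakly compact restriction of $B(R)$ to $[0,s_{k-1}]$. It is constant if $s_{k-1}=0$. The registers before $s_{k-1}$ separate the points of this set. By the Stone–Weierstrass theorem, the function is a uniform limit of polynomials in these registers. Expanding sufficiently close polynomials into monomials proves the claim. ∎

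**Lemma 4.** *Let $\sum_iS_i$ be as in Lemma 3. There are delayed monomials $G_j$ of degree at most two, with start times $\tau_j\to\infty$, with the following property. On each compact time interval,*
$$H_n:=G_1\star\cdots\star G_n=\sum_iS_i\quad\text{for all large }n.$$

*Proof.* The map $T_{S_n}$ does not change the signal before $t_n$, so it changes no register of $S_1,\ldots,S_{n-1}$. Therefore $S_1\star\cdots\star S_n=S_1+\cdots+S_n$. Also, appending a factor on the right does not change a product before the start time of that factor.

It thus suffices to prove the following. If $S$ has start time $\tau$ and $\tau'<\tau$, then $S$ is a finite $\star$-product of delayed monomials of degree at most two with start times greater than $\tau'$.

Use induction on the degree. Let $S=a\lambda\pi$ have degree at least three, where $\lambda$ is a register and $\pi$ is the product of the remaining ones. Choose a closed interval in $(\tau',\tau)$ that lies to the right of all registers of $S$.

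The kernel of $P$ is analytic and nonzero, so $K(t,s)\ne0$ for some $s<t$ in the interior of this interval. Hence there are continuous functions $a',b'$, supported in the interval, with $\int b'\cdot Pa'=1$. Put
$$\lambda'(y)=\int b'\cdot y,\qquad A=a'\pi,\qquad B=a\lambda\lambda'.$$
None of $T_{\pm A}$ and $T_{\pm B}$ changes $\lambda$ or $\pi$. The maps $T_{\pm A}$ add $\pm\pi$ to $\lambda'$, while $T_{\pm B}$ leave $\lambda'$ unchanged. Therefore
$$(-B)\star(-A)\star B\star A=a'\pi+a\lambda(\lambda'+\pi)-a'\pi-a\lambda\lambda'=S.$$
The factors $\pm B$ have degree two, and the induction hypothesis applies to $\pm A$. ∎

**Lemma 5.** *Let $H$ be a finite $\star$-product of delayed monomials. Let $G$ be a delayed monomial of degree at most two, with data $(a,b_i,\alpha_i)$, and let $R,\epsilon$ be weights. There are polynomials $\tilde b_1,\tilde b_2$ and a weight $\epsilon'$ such that*
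$$|H\star\tilde G-H\star G|\le\epsilon\ \text{ on }B(R)$$
*for every elementary system $\tilde G$ with data $(\tilde a,\tilde b_i,\alpha_i)$ satisfying $|\tilde a-a|\le\epsilon'$.*

*Proof.* Choose $T$ such that the outputs of $H$ and $G$ vanish on $[T,\infty)$. By Gronwall's inequality, the solution of (5) in $C[0,T]$ depends continuously on the data in $C[0,T]$, uniformly for $y\in B(R)$. The system $H$ is Lipschitz on bounded subsets of $L_\infty[0,T]$. So there is a $\theta\in(0,1)$ such that the estimate holds on $[0,T]$ whenever the data change there by at most $\theta$. Fix polynomials $\tilde b_i$ within $\theta$ of $b_i$ on $[0,T]$.

For $t\ge T$, the difference to be estimated is $\tilde G[y](t)$. Gronwall's inequality gives a weight $C$ such that $|\tilde G[y](t)|\le C(t)|\tilde a(t)|$ whenever $y\in B(R)$ and $|\tilde a-a|\le1$. Since $a(t)=0$ for $t\ge T$, the weight $\epsilon'=\min\{\theta,\epsilon/C\}$ suffices. ∎

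*Proof of Theorem 2.* Take $S_i$, $G_j$ and $H_n$ from Lemmas 3 and 4, and put $H_0=0$.

On each compact interval the sequence $H_n$ is eventually constant. Hence there is a weight $R^*$ such that
$$y+P(H_n[y]+\rho)\in B(R^*)\quad\text{for all }n,\ y\in B(R),\ \rho\in B(\epsilon).\tag{6}$$
By Lemma 2, $T_{H_j}$ is invertible, and its inverse maps $B(R^*)$ into some $B(R_j)$. Lemma 5 provides polynomials $\tilde b_{1,j},\tilde b_{2,j}$ and a weight $\epsilon_j'$ such that
$$|H_{j-1}\star\tilde G_j-H_j|\le2^{-j}\epsilon\ \text{ on }B(R_j)\tag{7}$$
whenever $|\tilde a_j-a_j|\le\epsilon_j'$. None of these choices depends on the functions $\tilde a_j$.

*Convergence in complex time.* Entire functions $\tilde a_n$ with $|\tilde a_n-a_n|\le\epsilon'_n$ are now chosen successively by Theorem 1. Put $Q_0=0$ and $Q_n=\tilde G_1\star\cdots\star\tilde G_n$. Let bars denote $\star$-inverses. Then
$$Q_n-Q_{n-1}=\tilde G_n+Q_{n-1}T_{\tilde G_n}-Q_{n-1},\qquad \bar Q_n-\bar Q_{n-1}=\bar{\tilde G}_n\,T_{\bar Q_{n-1}}.$$

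Suppose $\tau_n>0$, which holds for all large $n$. On a path of length at most $\tau_n$, time stays in the disc $|t|\le\tau_n$. The image of this path under $T_{\bar Q_{n-1}}$ has the same time component, and its length is bounded independently of $\tilde a_n$. Theorem 1 allows $\tilde a_n$ to be arbitrarily small on the disc. By Lemma 2 and the Lipschitz property of $Q_{n-1}$, it can be chosen so that
$$\|Q_n-Q_{n-1}\|_{\tau_n}\le2^{-n},\qquad\|\bar Q_n-\bar Q_{n-1}\|_{\tau_n}\le2^{-n}.$$

Since $\tau_n\to\infty$, both sequences converge in the Fréchet space of entire operators. Call the limits $Q=F_g$ and $\bar Q$. Passing to the limit coefficientwise gives $Q\star\bar Q=\bar Q\star Q=0$. By (4), $I+PQ\in\mathcal G_\ell$ and $I+QP\in\mathcal G_m$.

*Approximation in real time.* Fix $n$. For $0\le j\le n$, put $U_j=\tilde G_{j+1}\star\cdots\star\tilde G_n$, with $U_n=0$. The claim is that
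$$|H_j\star U_j-H_n|\le(2^{-j}-2^{-n})\,\epsilon\ \text{ on }B(R).\tag{8}$$
This is trivial for $j=n$. Suppose it holds for some $j\ge1$, and let $y\in B(R)$. By (4) and (6), $T_{H_j}T_{U_j}y\in B(R^*)$, so $T_{U_j}y\in B(R_j)$. Since
$$H_{j-1}\star U_{j-1}-H_j\star U_j=(H_{j-1}\star\tilde G_j-H_j)\,T_{U_j},$$
estimate (7) gives (8) for $j-1$.

The case $j=0$ is $|Q_n-H_n|\le\epsilon$. Letting $n\to\infty$ gives $|Q-N|\le2\epsilon$ on $B(R)$. As $\epsilon$ was arbitrary, the theorem follows. ∎

The next lemma removes the need for a given linear component. It shows that every admissible system factors approximately through a small linear one.

**Lemma 6.** *Let $N$ be admissible with $m$ inputs, let $\ell\ge1$, and let $R,\epsilon$ be weights. There are an entire linear operator $P$ with $m$ inputs and $\ell$ outputs, and an admissible system $N'$, such that $|P|\le\epsilon$ and $|N'P-N|\le\epsilon$ on $B(R)$.*

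*Proof.* By Lemma 3, $N$ is within $\epsilon/2$ of a sum $\sum_ia_i\prod_{j\in A_i}\lambda_j$, with $\lambda_j(u)=\int b_j\cdot u$. By repeating registers, the finite index sets $A_i$ may be taken disjoint.

For $j\in A_i$, choose a closed interval $I_j\subset(t_i-1,t_i)\cap(0,\infty)$ to the right of $\operatorname{supp}b_j$. Since $t_i\to\infty$, these intervals form a locally finite family and can be taken pairwise disjoint. Choose continuous $\mathbb R^\ell$-valued functions $\phi_j,\psi_j$, supported in $I_j$, with $\int\psi_j\cdot\phi_j=1$. Define
$$P'u(t)=\sum_j\phi_j(t)\int_0^tb_j\cdot u,\qquad N'[y]=\sum_ia_i\prod_{j\in A_i}\int\psi_j\cdot y.$$
Then $N'$ is admissible and $N'P'=\sum_ia_i\prod_{j\in A_i}\lambda_j$. Scale $\phi_j$ down and $\psi_j$ up so that $|P'|\le\epsilon/2$ on $B(R)$.

Each interval $I_j$ is read by only one term of $N'$. So there is a weight $\epsilon'\le\epsilon/2$ such that, for $u\in B(R)$, changing $P'u$ by at most $\epsilon'$ changes the $i$-th term by at most $2^{-i-1}\epsilon$.

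Replace $b_j$ by a polynomial $\tilde b_j$ that is close to it on $[0,\max I_j]$. Then replace $\phi_j$ by an entire function $\tilde\phi_j$ from Theorem 1. These can be chosen so that the $j$-th term of $P'$ changes by at most $2^{-j}\epsilon'$ on $B(R)$, and so that
$$|\tilde\phi_j(t)|\,|\tilde b_j(s)|\le2^{-j}\quad\text{for complex }|t|,|s|\le\min I_j.$$
The kernel $\sum_j\tilde\phi_j(t)\tilde b_j(s)^T$ is then entire, and it defines the required $P$. ∎

**Theorem 3.** *Let $m\ge1$, and let $N$ be a causal system with $m$ inputs and $m$ outputs. Then $N$ is admissible if and only if, for all weights $R,\epsilon$, there is a $\delta+c\in\mathcal G_m$ with $|F_c-N|\le\epsilon$ on $B(R)$.*

*Proof.* Admissibility is preserved by such uniform limits. Conversely, take $P=F_p$ and $N'$ from Lemma 6. Apply Theorem 2 to $N'$ on $B(\epsilon)$, which contains $PB(R)$. Then $c=g\circ p$ satisfies $\delta+c\in\mathcal G_m$ and $|F_c-N|\le2\epsilon$ on $B(R)$. ∎

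### 3.2. Rigidity

For a single input, the nonlinear approximants in Theorem 3 can never be polynomials. For instance, every nonzero truncation of the series in Example 1 has an inverse with a finite radius of convergence.

**Theorem 4.** *Let $m=1$, and let $c$ be entire of finite Volterra degree. Then $c^{-1}$ is entire if and only if $c$ is affine.*

*Proof.* Sufficiency was noted above. Let $V_D$ be the space of entire series of Volterra degree at most $D$. Suppose that $c\in V_D\setminus V_1$ and that $e=c^{-1}$ is entire. Put $\Psi=\Gamma_e$ and $\hat h(\gamma)=h(\Psi\gamma)$. By (2), $\hat c=-e$. For $h\in V_D$,
$$|h(\gamma)|\le C(1+|\gamma|)^D\tag{9}$$
on paths whose time components have bounded length.

*Step 1: Descent to an affine series.* Define the left shifts by $(\partial_ih,\eta)=(h,x_i\eta)$. Along a path, $dh=\partial_0h\,dt+\partial_1h\,dw$. For $h\notin V_1$, let $j$ be least such that
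$$h^\sharp:=\partial_1\partial_0^jh\notin V_0.$$
This operation lowers the Volterra degree. So the sequence $h_0=c$, $h_{i+1}=h_i^\sharp$ reaches some $h_q\in V_1\setminus V_0$, with $q\ge1$.

Let $\nu$ be least such that $b=\partial_1\partial_0^\nu h_q\neq0$, and put $g=\partial_0^\nu h_q$. Then $b$ is a nonzero entire function of $t$. Integration by parts gives
$$g=g_0(t)+b(t)w+\int K(t,s)\,w\,ds\tag{10}$$
along every path, with $g_0$ and $K$ entire. Fix $t_*$ and $\tau\in(0,1)$ such that $b$ has no zero in $|t-t_*|\le\tau$.

*Step 2: Choice of scales.* Let $\mathcal P(r,\sigma)$ consist of the paths that begin with the segment from $(0,0)$ to $(t_*,0)$, and then continue with $w$-length at most $r$ and $t$-length at most $\sigma$. Put
$$M(r,\sigma)=\sup_{\gamma\in\mathcal P(r,\sigma)}|\Psi\gamma|.$$
This function is finite, monotone, and at least $r$.

For large $n$, start at $(r,\sigma)=(n,\tau/2)$. Increase both arguments by $1/\log M(r,\sigma)$ for as long as doing so more than squares $M$. The increments at least halve at each step, so their total is at most $2/\log n<\tau/2$. The process stops because $M(n+1,\tau)$ is finite. This yields $r_n,\sigma_n$ such that, with $M_n=M(r_n,\sigma_n)\to\infty$ and $\rho_n=1/\log M_n$,
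$$\sigma_n+\rho_n\le\tau,\qquad M(r_n+\rho_n,\sigma_n+\rho_n)\le M_n^2.\tag{11}$$

Write $\mathcal P_n(\theta)=\mathcal P(r_n+\theta\rho_n,\sigma_n+\theta\rho_n)$. Call a function $f$ of the path *small* if
$$\sup_{\mathcal P_n(\theta)}|f|=O(M_n^{\beta})\quad\text{for all }0\le\theta<1\text{ and }\beta>0.$$
The small functions form a ring.

*Step 3: The linearized loop.* Let $\gamma_{t,s,\zeta}$ be $\gamma$ followed by three edges with increments $(s,0)$, $(0,\zeta)$ and $(t-s,0)$. Define the closed-loop kernel
$$k^h(t,s)=\partial_\zeta\hat h(\gamma_{t,s,\zeta})\big|_{\zeta=0}.$$
Let $\gamma\in\mathcal P_n(\theta)$ and $\kappa=(1-\theta)/6$. Then $\gamma_{t,s,\zeta}\in\mathcal P_n((1+\theta)/2)$ for $|t|,|s|,|\zeta|\le\kappa\rho_n$. Since $1/\rho_n=\log M_n$, Cauchy's estimates give the following fact.

(∗) If $\hat h$ is small, then so is each Taylor coefficient at the origin of $k^h$ and of $t\mapsto\hat h(\gamma_{t,0,0})$.

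To define the open-loop kernel, put $u(t)=e(\gamma_{t,0,0})$. Continue $\Psi\gamma$ with the input $u$ over the segment $[0,s]$, then with the edge $(0,\zeta)$, and then with the same input $u$ over $[s,t]$. Let $l^h(t,s)$ be the derivative at $\zeta=0$ of the terminal value of $h$. This function is holomorphic.

Abbreviate $k=k^c$ and $l=l^c$. By (9) and (11), $|u(t)|=O(M_n^{2D})$ for $|t|\le\kappa\rho_n$. Using (9) again, there is a constant $C$ such that, for large $n$,
$$|k|,\ |l|\le M_n^C\quad\text{on }|t|,|s|\le\kappa\rho_n.\tag{12}$$

For real $0\le s\le t$, the path $\Psi\gamma_{t,s,\zeta}$ depends on $\zeta$ in two ways: through the edge $(0,\zeta)$, and through the subsequent input $e(\gamma_{r,s,\zeta})$, $s\le r\le t$. The derivative of this input at $\zeta=0$ is $-k(r,s)$. The chain rule gives
$$k^h=l^h-l^h*k,\qquad (f_1*f_2)(t,s)=\int_s^tf_1(t,r)f_2(r,s)\,dr.\tag{13}$$
By analyticity, (13) is an identity of power series. Adjoin a unit $\mathbf 1$ for $*$. The case $h=c$ says that $\mathbf 1-k$ is a right inverse of $\mathbf 1+l$. The latter is invertible by the formal Neumann series, so this inverse is two-sided. Hence
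$$l^h=k^h+k^h*l.\tag{14}$$

Finally, let $j$ be as in the definition of $h^\sharp$. For $i<j$, the term $u\,\partial_1\partial_0^ih$ in the time derivative of $\partial_0^ih$ does not depend on $\zeta$. Thus $\partial_t^jl^h=l^{\partial_0^jh}$, and
$$\partial_t^jl^h(0,0)=\widehat{h^\sharp}(\gamma).\tag{15}$$

*Step 4: All Taylor coefficients of $k$ and $l$ are small.* For a given path, let $\Lambda$ be the supremum of $|A|^{1/(j+1)}$, where $j\ge0$ and $A$ ranges over the Taylor coefficients of $k$ and $l$ of total degree $j$.

If the assertion fails, there are $\theta<1$, $\beta>0$ and, along a subsequence, paths $\gamma_n\in\mathcal P_n(\theta)$ with $\Lambda_n\ge M_n^\beta$. By (12),
$$|A|^{1/(j+1)}\le M_n^{C/(j+1)}\kappa^{-1}\log M_n.$$
Fix $j_0$ with $C/(j_0+1)<\beta/2$. Then $|A|^{1/(j+1)}/\Lambda_n\to0$ uniformly for $j\ge j_0$. In particular, for large $n$ the supremum is attained with $j<j_0$.

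Consider the rescaled kernels
$$\Lambda_n^{-1}k(t/\Lambda_n,s/\Lambda_n),\qquad\Lambda_n^{-1}l(t/\Lambda_n,s/\Lambda_n).$$
Their coefficients have modulus at most one, and they still satisfy (13) with $h=c$. A subsequence converges coefficientwise to *polynomials* $k_\infty,l_\infty$, not both zero, with
$$k_\infty=l_\infty-l_\infty*k_\infty.\tag{16}$$
By (16), neither polynomial is zero.

Write two nonzero polynomials as $(t-s)^iA$ and $(t-s)^jB$, where $A(t,t)$ and $B(t,t)$ are not identically zero. Their $*$-product is $(t-s)^{i+j+1}$ times a polynomial whose diagonal is
$$\frac{i!\,j!}{(i+j+1)!}\,A(t,t)B(t,t)\not\equiv0.$$
Applying this to the top homogeneous parts gives $\deg(l_\infty*k_\infty)=\deg l_\infty+\deg k_\infty+1$. This contradicts (16).

*Step 5: Conclusion.* By Step 4 and (15), $\hat h_1$ is small. If $\hat h_i$ is small and $i<q$, then (∗), (14) and (15) show that $\hat h_{i+1}$ is small. So $\hat h_q$ is small. By the choice of $\nu$ and by (∗), so is
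$$\hat g(\gamma)=\partial_t^\nu\hat h_q(\gamma_{t,0,0})\big|_{t=0}.$$

Let $\hat w$ be the terminal value of the second component of $\Psi\gamma$. Beyond the fixed initial segment, (10) gives
$$|\hat w|\le C\Big(1+|\hat g|+\int|\hat w|\,|dt|\Big).$$
Each $\mathcal P_n(\theta)$ is closed under stopping a path after that segment. Gronwall's inequality therefore shows that $\hat w$ is small. By (∗), $e(\gamma)=\partial_t\hat w(\gamma_{t,0,0})|_{t=0}$ is small as well.

Continuing the initial segment by the single edge $(0,r_n)$ shows that $r_n\le C+\sup_{\mathcal P_n(0)}|\hat w|$. Consequently,
$$M_n\le C+r_n+\sup_{\mathcal P_n(0)}|e|=O(M_n^{1/2}),$$
which is impossible. ∎

The restriction $m=1$ is necessary, as the triangular series $c=(x_2^2,0)$ shows. The next result explains why Theorem 3 is stated for real-time signals.

**Theorem 5.** *For every $m\ge1$, the set of $c$ with $\delta+c\in\mathcal G_m$ is nowhere dense in the Fréchet space of entire series.*

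*Proof.* Let $\gamma$ first move $w_1$ from $0$ to $1$ at time zero, and then move $t$ once around the circle $|t-1|=1$ with $w$ fixed. Suppose $\delta+c\in\mathcal G_m$. On the second part of $\gamma$, the value of $c^{-1}$ is an entire function of $t$. By Cauchy's theorem, the unique path $\Gamma_c^{-1}\gamma$ ends at $w_1=1$.

For $D\ge3$, let $q_D$ be the series of the operator $(-w_1^D/(D-1),0,\ldots,0)$. The equation $\Gamma_{q_D}\gamma'=\gamma$ has a solution with $w_1=(1-t)^{-1/(D-1)}$ on the circle. It ends at a value different from $1$.

The derivative of $\Gamma_{q_D}$ with respect to $w$ is the identity plus a Volterra operator, so it is invertible. By the inverse function theorem, $\Gamma_c\gamma'=\gamma$ has a nearby solution for all $c$ near $q_D$. Hence $\delta+q_D$ has a neighborhood disjoint from $\mathcal G_m$.

Rescaling $t$ by $\sigma>0$ and $w$ by $\rho>0$ is a homeomorphism that preserves $\mathcal G_m$. It multiplies the coefficient of a word of degree $j$ with $k$ letters $x_0$ by $\sigma^{k+1}\rho^{j-1}$. Let $q$ be a polynomial of Volterra degree less than $D$, and let $\kappa>0$. With $\sigma=\kappa^{-1}\rho^{1-D}$, the rescalings of $q+\kappa q_D$ converge to $q_D$ as $\rho\to\infty$. So $\delta+q+\kappa q_D$ also has a neighborhood disjoint from $\mathcal G_m$. Series of this form are dense. ∎

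## 4. Feedback Product

The main theorem allows both components of the loop to be nonlinear and nonsquare.

**Theorem 6.** *Let $m,\ell\ge1$. Let $N_1$ be an admissible plant with $m$ inputs and $\ell$ outputs, and let $N_2$ be an admissible controller with $\ell$ inputs and $m$ outputs. For all weights $R,\epsilon$, there are entire series $c,d$ such that*
$$|F_c-N_1|\le\epsilon,\qquad|F_d-N_2|\le\epsilon\qquad\text{on }B(R),$$
*and such that $(-d\circ c)^{-1}$ and $c@d$ are entire. The series $c$ can be chosen independently of $N_2$.*

*Proof.* Apply Lemma 6 to $N_1$ to obtain $P$ and $N'$, where $N'$ has $\ell$ inputs and $\ell$ outputs. By Theorem 3, there is a $\Theta=I+F_e\in\mathcal G_\ell$ with $|F_e-N'|\le\epsilon$ on $B(\epsilon)$. Put
$$F_c=\Theta P=P+F_eP.$$
Then $c$ is entire and $|F_c-N_1|\le3\epsilon$ on $B(R)$.

The system $N_2\Theta$ is admissible, because $\Theta$ preserves bounded weak convergence. Also, $\Theta^{-1}B(R)\subset B(R')$ for some weight $R'$. Theorem 2 gives an entire $G$ such that $|G-N_2\Theta|\le\epsilon$ on $B(R')$ and $I-GP\in\mathcal G_m$. Put
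$$F_d=G\Theta^{-1}.$$
Then $d$ is entire and $|F_d-N_2|\le\epsilon$ on $B(R)$.

Since $F_dF_c=GP$, the series $(-d\circ c)^{-1}$ is entire. By (2), so is $c@d$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

Closeness of the components need not imply closeness of the closed loops for all time. It does so when the original loop tolerates small disturbances.

**Corollary 1.** *Let $N_1,N_2$ be as in Theorem 6, let $R,\epsilon,\theta$ be weights, and let $\mathcal U\subset B(R)$. For $v\in\mathcal U$, let $y_v$ be a nominal closed-loop response. Suppose that every solution on any interval $[0,T]$, $T\ge0$, of*
$$y=N_1[u]+r_1,\qquad u=v+N_2[y]+r_2,$$
*with $v\in\mathcal U$ and continuous $|r_1|,|r_2|\le\epsilon$, satisfies $|u-v|\le R$, $|y|\le R$ and $|y-y_v|\le\theta$. Then $c$ and $d$ in Theorem 6 can be chosen so that*
$$|F_{c@d}[v](t)-y_v(t)|\le\theta(t)\qquad\text{for all }t\ge0,\ v\in\mathcal U.$$

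*Proof.* Apply Theorem 6 with the envelope $2R+1$. Put $y=F_{c@d}[v]$ and $u=v+F_d[y]$. The signals $y$ and $u-v$ are continuous. The pair $(u,y)$ solves the disturbed equations with $|r_i|\le\epsilon$ at $t=0$, by causality. It continues to do so as long as $|y|,|u-v|\le R+1$. On any such interval, the hypothesis improves this bound to $R$. Hence the bound $R+1$ is never reached, and the hypothesis applies for all $T$. ∎

In contrast, no nonlinear plant preserves global convergence for all controllers, even linear ones. No bound on the Volterra degree is needed here.

**Theorem 7.** *Let $c$ be an entire series with any numbers of inputs and outputs. Then $c@p$ is entire for every entire linear series $p$ of compatible size if and only if $c$ is affine.*

*Proof.* If $c$ is affine, then so is $p\circ c$, and the claim follows from Lemma 1(3) and (2). Suppose that $c$ is not affine but that every $c@p$ is entire.

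Some component $c_i$ has a nonzero homogeneous part of degree at least two. The operator of that part is nonzero on some real polynomial input $b$. So $\alpha\mapsto F_{c_i}[\alpha b]$ has a nonzero second derivative at some real $\alpha$. Expand the scalar entire operator
$$F[\nu]=F_{c_i}[b\,(\alpha+\nu)]$$
by degree as $F=\sum_{j\ge0}F_j$. Then $F_2\ne0$.

Let $L$ be a scalar entire linear operator, and define $p$ by $F_p[y]=b\,Ly_i$. Given a scalar input $\omega$, put
$$y=F_{c@p}[b\,(\alpha+\omega)],\qquad\nu=\omega+Ly_i.$$
The feedback equation gives $y_i=F[\nu]$, so $\nu-LF[\nu]=\omega$. Since $\nu-\omega$ is an entire operator of $\omega$, it follows that $I-LF\in\mathcal G_1$.

The linear part of $F$ can now be cancelled, as in the Youla parametrization. For real $\rho\ne0$, put $A=I+\rho^{-1}JF_1\in\mathcal G_1$ and $L=\rho^{-1}A^{-1}J$. Then
$$A(I-LF)=I-\rho^{-1}JF_0-\rho^{-1}J\sum_{j\ge2}F_j\in\mathcal G_1.$$
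Remove the translation, and conjugate by $\nu\mapsto\rho\nu$. This gives $\delta+c_\rho\in\mathcal G_1$ for every real $\rho\neq0$, where
$$F_{c_\rho}=-J\sum_{j\ge2}\rho^{j-2}F_j.$$

The coefficients of $c_\rho^{-1}$ are polynomials in $\rho$. So for $n\ge1$ the functions
$$\varphi_n(\rho)=\frac1n\log\max_{|\eta|=n}\frac{|(c_\rho^{-1},\eta)|}{n!}$$
are subharmonic on $\mathbb C$ or identically $-\infty$. For $|\rho|\le2$, all $c_\rho$ are majorized coefficientwise by one entire series $\bar c$. The recursion in (2) then shows that $c_\rho^{-1}$ is majorized by $(-\bar c)^{-1}$. By [7, Theorem 6], the coefficients of this series are bounded by $KM^{|\eta|}|\eta|!$ for some $K,M$. Thus the $\varphi_n$ are uniformly bounded above on $|\rho|\le2$.

Moreover, $\varphi_n\to-\infty$ pointwise on $[1,2]$. This segment has positive harmonic measure $\mu$ at the origin of the slit disc $\{|\rho|<2\}\setminus[1,2]$. Fatou's lemma gives
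$$\varphi_n(0)\le\int\varphi_n\,d\mu\to-\infty.$$
Hence $I-JF_2\in\mathcal G_1$, which contradicts Theorem 4. ∎

**Example 2.** The differential axle with the controller of [7, Section 4] and zero reference input obeys
$$\dot z_1=2z_4\cos z_3,\quad \dot z_2=2z_4\sin z_3,\quad\dot z_3=10z_5,\quad\dot z_4=z_1,\quad\dot z_5=z_2,$$
with $z(0)=(0,0,0,2,2)$ and output $(z_1,z_2)$. Numerical fits in [7] suggested that the natural response and $(-d\circ c)^{-1}$ behave like globally convergent series. In fact, both have a finite radius of convergence.

Suppose that $z_1$ and $z_2$ were entire functions of $t$. Then all $z_i$ would be entire, and
$$\cos z_3=\frac{z_4''}{2z_4},\qquad z_4=\frac{z_3'''}{20\sin z_3}.$$
Since $z_3'(0)=20$, the function $f=\exp(iz_3)$ is transcendental. Let $T(r,\cdot)$ be the Nevanlinna characteristic. The following estimates hold outside a set of $r$ of finite measure.

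The second identity expresses $z_4$ rationally in $f$ and its derivatives, so $T(r,z_4)=O(T(r,f))$. Since $\cos z_3$ is entire, the first identity and the lemma on the logarithmic derivative [10] give
$$T(r,f)\le T(r,\cos z_3)+O(1)=O\big(\log r+\log T(r,f)\big).$$
This is impossible for transcendental $f$. So $c@d$ is not entire, and by (2) neither is $(-d\circ c)^{-1}$.

The controller is a linear series plus a constant, and the constant only shifts the reference input. Theorem 2 therefore applies. On any amplitude envelope, the axle has entire models of any prescribed accuracy on $[0,\infty)$ whose feedback product with this same controller is entire.

## 5. Conclusions

On any amplitude envelope, every admissible plant and controller can be approximated for all time by a pair whose open-loop and closed-loop Chen–Fliess series converge everywhere. In this sense, the finite radius of convergence created by feedback can always be removed by an arbitrarily small change of model. The change must be chosen with care. Nonlinear scalar loops of finite Volterra degree never have an entire inverse, and the loops that do are nowhere dense in the Fréchet topology.

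Two questions are not settled here. The construction does not preserve prescribed coefficients, and it remains open whether every finite truncation extends to an element of $\mathcal G_m$. It also remains open which nonlinear plants can be kept fixed in Theorem 6, so that only the controller is changed.
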